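# Neural Operators on Almost Every Solid and Surface Are Discretisation-Independent at the Nyquist Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Operator on Riemannian Manifolds (NORM) attaches a separate weight matrix to each of the first $N$ Laplacian eigenfunctions of a geometry. Its weights keep their meaning under discretisation only if all these eigenfunctions are computed individually and in the right order. Classical error estimates do not say how many unknowns this takes, because they divide by unknown eigenvalue gaps. Here we find the exact threshold for a Galerkin discretisation built on a fixed template. On almost every sufficiently smooth solid or surface, $(\kappa+o(1))N$ unknowns reproduce the continuum network, uniformly over bounded weights, whenever $\kappa$ exceeds an explicit distortion constant. Below this constant, the discretisation fails on every shape. The constant tends to one as the shape approaches the template, so $(1+\varepsilon)N$ unknowns suffice, while $N$ are necessary. The main ingredient is a quantitative form of generic simplicity of the spectrum under deformations of the shape alone. Almost every compact $C^r$ submanifold of Euclidean space of dimension $d\ge2$ has eigenvalue gaps at least $ck^{-r/d-A}$, where $r$ is large and $A$ is independent of $r$. This holds in every codimension, for closed shapes and for Dirichlet or Neumann conditions.

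## 1. Introduction

Many tasks in science and engineering need a fast surrogate for an operator between function spaces, such as the solution operator of a partial differential equation. Neural operators are attractive for this purpose because their parameters describe a continuum model, so one set of weights can be used at many resolutions. The Fourier Neural Operator (FNO) [2] achieves this on a torus, and its discretisation error is understood [3]. Chen et al. [1] carried the idea to solids and surfaces by replacing Fourier modes with eigenfunctions of the Laplace–Beltrami operator (LBO). The central claim for their model, NORM, is that it remains discretisation-independent on complex geometries.

The number of parameters of NORM does not depend on the mesh, but their meaning may. Fourier modes are known in advance, whereas LBO eigenfunctions have to be computed. If a discretisation mixes or swaps two eigenfunctions with close eigenvalues, weights are applied to the wrong modes and a layer can change by order one. The claim therefore rests on a quantitative question: how many unknowns are needed to get every one of the first $N$ eigenfunctions right?

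Existing theory does not answer it. Approximation theorems for Laplacian-based neural operators [1, 4, 5] use exact eigenfunctions. Transferability theorems [6, 7] concern filters that vary regularly with the eigenvalue, which excludes the independent weights of NORM. Galerkin estimates for an individual eigenfunction [8, 9] contain the inverse of an eigenvalue gap, and results on the reliable part of a computed spectrum [10, 11] concern eigenvalues. Micheletti [12] and Uhlenbeck [13] proved that the gaps are generically nonzero, but gave no rate. Quantitative separation is known for flat tori [14], random matrices [15], the low spectrum of random Schrödinger operators [16] and lengths of closed geodesics [17]. To our knowledge, no rate was known for the Laplace spectrum of a typical domain or embedded surface.

This paper proves such a rate and uses it to answer the question. On almost every sufficiently smooth shape, all $N$ eigenfunctions are resolved individually as soon as the discretisation can represent their shortest wavelength. We call this resolution the Nyquist rate. In this sense, NORM on a typical complex geometry needs no more resolution than FNO on a torus.

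## 2. Discretisation of neural operators on Riemannian manifolds

### 2.1. Problem definition

Let $2\le d\le D$. A *template* is a compact connected smooth $d$-dimensional submanifold $M\subset(-\pi,\pi)^D$, with induced metric $g_0$ and with smooth or empty boundary. If there is a boundary, fix Neumann or Dirichlet conditions. Let $\mathcal H=H^1_0(M)$ in the Dirichlet case and $\mathcal H=H^1(M)$ otherwise.

A *shape* is a $C^r$ embedding $F:M\to\mathbb R^D$, with $r$ an integer. We call it a solid if $d=D$ and a surface if $d<D$. The induced metric $g$ defines the stiffness and mass forms
$$
\mathsf s(v,w)=\int_M\nabla v\cdot\nabla w\,dV_g,\qquad \mathsf m(v,w)=\int_M vw\,dV_g .
$$
Write $\|\cdot\|$ for the norm of $\mathsf m$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the nonnegative LBO $\Delta$, let $\phi_k$ be real orthonormal eigenfunctions, and put $\gamma_k=\lambda_{k+1}-\lambda_k$.

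As implemented in [1], NORM is the map $\mathcal G_\theta=\mathcal Q\circ\mathcal L_{n_L}\circ\cdots\circ\mathcal L_1\circ\mathcal P$. The maps $\mathcal P,\mathcal Q$ act pointwise, and
$$
\mathcal L_l(v)=\sigma\big(W_lv+b_l+\mathcal N_l(v)\big),\qquad 
\mathcal N_l(v)=\sum_{k=1}^N R_{l,k}\,\mathsf m(v,\phi_k)\,\phi_k . \tag{1}
$$
Here $W_l$ and $R_{l,k}$ are matrices acting on the channels. We assume $\sigma(0)=0$. Let $\Theta$ bound the operator norms of these matrices, the lengths of $b_l$ and $\mathcal P(0)$, and the Lipschitz constants of $\sigma,\mathcal P,\mathcal Q$.

Given a finite-dimensional space $V\subset\mathcal H$, let $\tilde\phi_k$ be the ordered orthonormal eigenfunctions of $(\mathsf s,\mathsf m)$ restricted to $V$. Substituting them in (1) gives the discretised network $\tilde{\mathcal G}_\theta$. The problem is to determine how large $V$ must be for $\tilde{\mathcal G}_\theta$ to approximate $\mathcal G_\theta$ for all weights.

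### 2.2. Constructing discretisations using a template

The trial space must be chosen without knowing the eigenfunctions of the shape. Let $(\nu_j,e_j)$ be the eigenpairs of the template, and put
$$
V_n=\operatorname{span}(e_1,\dots,e_n)+\mathcal B_n .
$$
If $M$ has no boundary, then $\mathcal B_n=0$. For example, a spherical template gives spherical harmonics.

Otherwise $\mathcal B_n$ is a small boundary-layer space. Fix a collar $\partial M\times[0,1]$ with normal coordinate $y$. Fix also finitely many charts $x'\in[-1,1]^{d-1}$ of $\partial M$, with a subordinate smooth partition of unity $\psi_i$. Put $K=n^{1/d}$ and $\chi_n=\vartheta(K^{1/2}y)$, where $\vartheta$ is smooth, equals one near $0$ and is supported in $[0,1)$.

The space $\mathcal B_n$ is spanned by the functions $\chi_n\psi_iP(x',y)$. The polynomial $P$ has degree at most $K^{1+1/(4d)}$ in each tangential variable and at most $K^{1/2+1/(4d)}$ in $y$. In the Dirichlet case we require $P(x',0)=0$. Thus
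$$
\dim V_n=n+O\big(n^{1-1/(4d)}\big).
$$

The distortion of a shape relative to the template is measured by
$$
\rho=\max_M\|dF\|,\qquad \kappa_*=\rho^d\,\frac{\operatorname{vol}M}{\operatorname{vol}F(M)}\ \ge 1 .
$$

### 2.3. Almost every shape

Some genericity is needed, since (1) is not even well defined at a multiple eigenvalue. Let $X_1,X_2,\dots$ list the nonzero vector fields $\cos(\ell\cdot x)\mathbf e$ and $\sin(\ell\cdot x)\mathbf e$, where $\ell\in\mathbb Z^D$ is taken up to sign and $\mathbf e$ is a coordinate vector. Write $\ell_j$ for the frequency of $X_j$. Given a shape $F_0$, put
$$
F_\xi=F_0+\sum_j\alpha_j\xi_jX_j,\qquad \alpha_j=\alpha(1+|\ell_j|)^{-r-D-1}, \tag{2}
$$
where the $\xi_j$ are independent and uniform on $[-1,1]$. This family is compact in $C^r$, and it consists of embeddings when $\alpha>0$ is small.

A property holds for *almost every shape* if it has probability one for every $F_0$ and every such $\alpha$. This is a form of prevalence [18]. In particular, shapes with the property are dense in $C^r$.

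### 2.4. Discretisation independence of NORM

There are constants $r_0$ and $A$, depending only on $D$, for which the following two theorems hold whenever $r\ge r_0$.

**Theorem 1 (Nyquist threshold for neural operators on solids and surfaces).**

*(a) Almost every $C^r$ shape has simple spectrum and the following property. For each $\kappa>\kappa_*$ there is $C$ such that, for all $N\ge1$ and $n\ge\kappa N$, the eigenfunctions computed in $V_n$ satisfy, with suitable signs,*
$$
\Big(\sum_{k=1}^N\|\tilde\phi_k-\phi_k\|^2\Big)^{1/2}\le Cn^{-r/(5d)} . \tag{3}
$$
*Consequently, for all inputs $a\in L^2$ and all weights bounded by $\Theta$,*
$$
\|\tilde{\mathcal G}_\theta(a)-\mathcal G_\theta(a)\|\le C'n^{-r/(5d)}(1+\|a\|). \tag{4}
$$
*The constant $C'$ also depends on $\Theta$ and the depth, but not on $N$, $n$ or the width.*

*(b) For every $C^r$ shape and every $\kappa<\kappa_*$,*
$$
\sup\big\{\operatorname{dist}_{L^2}(w,V_n):\ w\in\operatorname{span}(\phi_1,\dots,\phi_N),\ \|w\|=1\big\}\longrightarrow1
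$$
*as $N\to\infty$, uniformly in $n\le\kappa N$. Thus no map with values in $V_n$ approximates even the block with all $R_{l,k}=I$.*

**Theorem 2 (Eigenvalue gaps of almost every shape).** *For almost every $C^r$ shape there is $c>0$ such that*
$$
\lambda_{k+1}-\lambda_k\ge c\,k^{-r/d-A}\qquad\text{for all }k\ge1 .
$$

*Outline of the proofs.* Sums of eigenvalues are semiconcave along a deformation, by Ky Fan's principle [19]. We deduce that a gap is rarely small if the deformation acts differently on the two eigenfunctions or couples them. The broad strategy of converting a splitting statement into a measure estimate also appears in [16], with different tools.

The difficulty is that deformations of a shape produce only a small part of all variations of its metric. A solid can only move its boundary, and bending a flat piece of surface does not change the metric to first order. For solids, we use Rellich's identity and a maximum argument on the boundary. For surfaces, a pair that no deformation splits solves an overdetermined system. A count of Taylor coefficients, a classical device used for example in [20], shows that almost every surface admits no such solution even to finite order. Real algebraic geometry turns this into a polynomial lower bound.

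Finally, above the Nyquist rate the Galerkin eigenvalue error is smaller than these gaps. Complete proofs are in Supplementary Materials S1–S4.

## 3. Results

We draw three consequences. Let $\Phi,\tilde\Phi:\mathbb R^N\to L^2$ be the isometries with columns $\phi_k$ and $\tilde\phi_k$.

### 3.1. Optimal number of unknowns (Case 1)

After scaling, every compact connected $C^r$ submanifold is the image of a smooth template under an embedding arbitrarily $C^1$-close to the inclusion. Given $\varepsilon>0$, we can therefore arrange that $\kappa_*<1+\varepsilon/2$ on a whole $C^1$ neighbourhood of that shape.

By Theorem 1, one sequence of trial spaces, of dimension at most $(1+\varepsilon)N$ for large $N$, then gives (3) and (4) for almost every shape in this neighbourhood. This is asymptotically optimal, since a space of dimension below $N$ is orthogonal to some unit vector in the range of $\Phi$.

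### 3.2. Nodal implementation (Case 2)

The implementation in [1] stores functions at nodes and uses a pseudo-inverse as the encoder. To model this, partition $M$ into $n$ cells of diameter at most $Cn^{-1/d}$ and volume at least $c/n$. Let $\Pi$ be cell averaging, put $\Psi=\Pi\tilde\Phi$, and let $\Psi^\dagger=(\Psi^*\Psi)^{-1}\Psi^*$. The nodal network has input $\Pi a$ and blocks $\Psi R_l\Psi^\dagger$, where $R_l=\operatorname{diag}(R_{l,k})$. For cells of equal volume, this is the formula in [1].

**Corollary.** *For almost every $C^r$ shape, $r\ge r_0$, there is $\kappa$ such that for all $n\ge\kappa N$ the nodal network differs from $\mathcal G_\theta(a)$ by at most $C(N/n)^{1/d}(1+\|a\|_{H^1})$.*

*Proof.* Poincaré's inequality, applied on boundedly overlapping balls containing the cells, gives $\|w-\Pi w\|\le Cn^{-1/d}\|\nabla w\|$. Together with (3) and $\lambda_N\le CN^{2/d}$, this yields $\|\Psi-\Phi\|\le C(N/n)^{1/d}$. For large $\kappa$ this is at most $1/4$, and then $\|\Psi^\dagger-\Phi^*\|\le C\|\Psi-\Phi\|$. Propagate these errors and $\|a-\Pi a\|$ through the layers as in S4.3. ∎

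A fixed number of nodes per mode therefore gives a fixed accuracy, however many modes are used.

### 3.3. Linear finite elements (Case 3)

Conforming linear elements on quasi-uniform, shape-regular curved meshes of $M$ with $n$ nodes satisfy $\operatorname{dist}_{H^1}(w,V)\le Cn^{-1/d}\|w\|_{H^2}$. Lemma S5 then applies with $\eta=Cn^{-1/d}N^{2/d}$. By Theorem 2, on almost every shape the error tends to zero once $n\ge N^{r/2+A'}$, where $A'$ depends only on $D$. So polynomially many nodes suffice for this lowest-order method too. We do not claim that this exponent is optimal.

### 3.4. Analysis

The coefficient of $r$ in Theorem 2 is essential to the proof of Theorem 1. At frequency $\mu=k^{1/d}$, the gaps are at least $\mu^{-r-O(1)}$. Our trial spaces approximate the eigenfunctions to order $\mu^{-3r/4+O(1)}$, and the eigenvalue error is the square of this, up to a fixed power of $\mu$. It is therefore far below the gap. An unspecified polynomial gap bound would give only a polynomial number of unknowns.

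Theorem 2 has no polynomial analogue for $C^\infty$ shapes. Smooth planar domains with positively curved boundary have pairs of whispering-gallery eigenvalues that are closer than any inverse power of the frequency [21]. The theorem also fails for $d=1$, since all nonzero eigenvalues of a closed curve are double.

## 4. Discussion

These results give a precise form of the discretisation independence proposed in [1]. On a typical shape, weights trained with one discretisation above the Nyquist rate can be reused with another, without tying the weights of nearby modes. The block (1) is unaffected by the signs of the eigenfunctions. For layers between two different manifolds, the same estimates hold once the signs are aligned.

The results have limits. The constants $r_0$ and $A$ are large, and we have not computed them. The constant in (3) depends on the shape, and the stiffness and mass integrals are taken to be exact. Shapes with edges or corners are not covered. Finally, we count unknowns, and make no claim about the cost of solving the discrete eigenproblem.

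---

# Supplementary Materials

Forms and dot products are extended to complex functions bilinearly, without conjugation.

We use the following consequence of the local and boundary Schauder estimates [22]. Suppose a uniformly elliptic metric has bounded $C^p$ norm, $p\ge2$, when balls of radius $1/\mu$ are rescaled to unit size. Then its normalised eigenfunctions with eigenvalue $O(\mu^2)$ satisfy
$$
\|\phi\|_{C^j}\le C\mu^{j+d/2},\qquad 0\le j\le p. \tag{5}
$$

## S1. About small gaps along one deformation

Dots denote derivatives in $t$.

**Lemma S1 (A gap that can be split is rarely small).** *Let a metric on $M$ depend smoothly on $t$ in a compact interval $I$, with $\lambda_{k+1}\le\Lambda$. Suppose that both forms $\mathsf f\in\{\mathsf s,\mathsf m\}$ satisfy*
$$
|\dot{\mathsf f}(v,v)|\le L\,\mathsf f(v,v),\qquad |\ddot{\mathsf f}(v,v)|\le L^2\,\mathsf f(v,v),
$$
*where $L|I|\le C_0$. For an ordered orthonormal eigenbasis, put*
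$$
u=\phi_k+\mathrm i\phi_{k+1},\qquad Z=(\dot{\mathsf s}-\lambda_k\dot{\mathsf m})(u,u).
$$
*Then the set of $t$ at which $\gamma_k\le\delta$ and $|Z|\ge z$ for some eigenbasis has measure at most $C\delta k\Lambda L/z^2$. The constant $C$ depends only on $C_0$.*

*Proof.*

**Step 1: Semiconcavity.** Put $S_j=\lambda_1+\dots+\lambda_j$ and $S_0=0$. Ky Fan's principle states that $S_j=\min_{\dim E=j}f_E$, where $f_E=\operatorname{tr}(\mathsf M^{-1}\mathsf S)$ and $\mathsf S,\mathsf M$ are the matrices of the two forms on $E\subset\mathcal H$. In a basis with $\mathsf M$ equal to the identity at the time considered,
$$
\dot f_E=\operatorname{tr}(\dot{\mathsf S}-\dot{\mathsf M}\mathsf S),\qquad
\ddot f_E=\operatorname{tr}(\ddot{\mathsf S}-\ddot{\mathsf M}\mathsf S-2\dot{\mathsf M}\dot{\mathsf S}+2\dot{\mathsf M}^2\mathsf S).
$$
Since $-L\mathsf S\le\dot{\mathsf S}\le L\mathsf S$, the trace norm of $\dot{\mathsf S}$ is at most $Lf_E$. Hence $|\dot f_E|\le2Lf_E$ and $|\ddot f_E|\le6L^2f_E$.

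For $j\le k+1$, restrict the minimum to spaces that attain it at some time. These satisfy $f_E\le j\Lambda e^{2C_0}$ throughout $I$. It follows that $|\dot S_j|\le Ck\Lambda L$ and that $S_j-Ck\Lambda L^2t^2$ is concave. So $S_j$ has a second-order Taylor expansion almost everywhere, and
$$
\int_I|\ddot S_j|\,dt\le\operatorname{Var}_I\dot S_j\le Ck\Lambda L. \tag{6}
$$

**Step 2: Pointwise bound.** Fix an interior $t$ at which all these expansions exist, and fix any eigenbasis. For $E_j=\operatorname{span}(\phi_1,\dots,\phi_j)$, the function $f_{E_j}$ touches $S_j$ from above at $t$. Their first derivatives agree, so
$$
\dot\lambda_j=(\dot{\mathsf s}-\lambda_j\dot{\mathsf m})(\phi_j,\phi_j),\qquad j\le k+1 .
$$

Put $\omega=(\dot{\mathsf s}-\lambda_k\dot{\mathsf m})(\phi_k,\phi_{k+1})$. At time $t+\tau$, test $S_k$ on the span of $\phi_1,\dots,\phi_{k-1},\phi_k+x\tau\phi_{k+1}$, where $x\in\mathbb R$. Compared with $x=0$, the $(k,k)$ entries of $\mathsf S$ and $\mathsf M$ change by
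$$
\tau^2\big(2x\,\dot{\mathsf s}(\phi_k,\phi_{k+1})+x^2\lambda_{k+1}\big)\quad\text{and}\quad \tau^2\big(2x\,\dot{\mathsf m}(\phi_k,\phi_{k+1})+x^2\big),
$$
up to $o(\tau^2)$. The off-diagonal entries change by $O(\tau^2)$, which affects the trace by $O(\tau^3)$. Therefore
$$
\tfrac12\ddot S_k\le3L^2k\Lambda+2x\omega+x^2\gamma_k\qquad\text{for all }x\in\mathbb R .
$$
Taking the discriminant gives $\omega^2\le\gamma_k(3L^2k\Lambda+|\ddot S_k|)$, also when $\gamma_k=0$. Since
$$
Z=-\dot\gamma_k-\gamma_k\dot{\mathsf m}(\phi_{k+1},\phi_{k+1})+2\mathrm i\omega,
$$
we obtain
$$
|Z|^2\le2\dot\gamma_k^2+C\gamma_k\big(k\Lambda L^2+|\ddot S_k|\big). \tag{7}
$$
The right side does not depend on the eigenbasis.

**Step 3: Integration.** We have $\gamma_k=S_{k+1}-2S_k+S_{k-1}$. Integration by parts gives
$$
\int_{\{\gamma_k\le\delta\}}\dot\gamma_k^2\,dt=\int_I\dot\gamma_k\,\frac{d}{dt}\min(\gamma_k,\delta)\,dt\le\delta\big(2\sup|\dot\gamma_k|+\operatorname{Var}_I\dot\gamma_k\big).
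$$
By (6), the integral of the right side of (7) over $\{\gamma_k\le\delta\}$ is thus at most $C\delta k\Lambda L$. Markov's inequality concludes the proof. ∎

## S2. About shape derivatives

Fix the family (2), with $r\ge12D$. In S2 and S3, we take $k\ge2$ and put
$$
\mu=k^{1/d},\qquad\lambda=\lambda_k,\qquad u=\phi_k+\mathrm i\phi_{k+1}.
$$
Both $\lambda_k$ and $\lambda_{k+1}$ are comparable to $\mu^2$. The constants $c,C$ are independent of $k$, $\xi$ and the eigenbasis. The exponents $A_0,A_1,\dots$ depend only on $D$.

### S2.1. The first variation

Let $Z(X)$ be the quantity in Lemma S1 for the deformation $F+tX$. Since $\dot g_{ij}=\partial_iF\cdot\partial_jX+\partial_jF\cdot\partial_iX$, differentiating the two forms gives
$$
Z(X)=\int_MT^{ij}\,\partial_iF\cdot\partial_jX\,dV_g,\qquad 
T^{ij}=(\nabla u\cdot\nabla u-\lambda u^2)g^{ij}-2\nabla^iu\,\nabla^ju .
$$
Extend $Z$ linearly to complex fields. Clearly
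$$
|Z(X)|\le C\mu^2\|X\|_{C^1}. \tag{8}
$$

A direct computation gives
$$
\operatorname{div}T=2(\Delta u-\lambda u)\nabla u=2\mathrm i\gamma_k\phi_{k+1}\nabla u,
$$
which has $L^1$ norm $O(\gamma_k\mu)$. Let $\mathrm{II}_{ij}$ be the normal component of $\partial_i\partial_jF$, and let $\mathbf n$ be the outward unit conormal. Integration by parts yields the Hadamard-type formula
$$
Z(X)=\int_Mq_{\rm in}\cdot X+\int_{\partial M}q_{\rm bd}\cdot X+O\big(\gamma_k\mu\|X\|_\infty\big), \tag{9}
$$
where
$$
q_{\rm in}=-T^{ij}\mathrm{II}_{ij},\qquad 
q_{\rm bd}=\begin{cases}-(\partial_{\mathbf n}u)^2\,\mathbf n&\text{(Dirichlet)},\\ (\nabla u\cdot\nabla u-\lambda u^2)\,\mathbf n&\text{(Neumann)}.\end{cases}
$$
By (5), both densities satisfy
$$
\|q\|_{C^p}\le C\mu^{p+d+2},\qquad 0\le p\le r-2. \tag{10}
$$

### S2.2. Solids

**Lemma S2.** *If $d=D$, then $\|q_{\rm bd}\|_\infty\ge c\mu^{2-d}$ for every $\xi$.*

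*Proof.* Here $q_{\rm in}=0$. Apply (9) with $\phi_k$ in place of $u$, so that there is no error term, and take $X=F$. The left side is $\int\operatorname{tr}T=-2\lambda$; this is Rellich's identity. Hence the boundary density formed from $\phi_k$ has supremum at least $c\mu^2$.

In the Dirichlet case the lemma follows, because $|q_{\rm bd}|=|\partial_{\mathbf n}u|^2\ge|\partial_{\mathbf n}\phi_k|^2$.

In the Neumann case, put $U=\max_{\partial M}|u|$. On $\partial M$ the gradient of $\phi_k$ is tangential. The inequality $\|f\|_{C^1}^2\le C\|f\|_\infty\|f\|_{C^2}$ on $\partial M$ and (5) give
$$
c\mu^2\le\max_{\partial M}\big(|\nabla\phi_k|^2+\lambda\phi_k^2\big)\le CU\mu^{2+d/2}.
$$
So $U\ge c\mu^{-d/2}$. At a boundary point where $|u|=U$, both the tangential and the normal derivatives of $|u|^2$ vanish. Hence $\nabla u=\mathrm iu\zeta$ there, for a real vector $\zeta$. At this point,
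$$
|q_{\rm bd}|=U^2(|\zeta|^2+\lambda)\ge c\mu^{2-d}.\qquad∎
$$

### S2.3. Surfaces

**Lemma S3.** *If $d<D$, there are measurable sets $\Xi_1\subset\Xi_2\subset\cdots$, whose union has probability one, and constants $c_m>0$ such that*
$$
\gamma_k+\|q_{\rm in}\|_\infty\ge c_m\mu^{-A_1}
$$
*for all $\xi\in\Xi_m$, all $k\ge2$ and every eigenbasis.*

We use the following facts from [23, Chapter 2].

- Projections and closures of semialgebraic sets are semialgebraic.
- Closure preserves dimension. Semialgebraic maps do not raise it, and injective ones preserve it.
- A semialgebraic set is a finite union of smooth submanifolds.
- A semialgebraic function on a half-line grows at most polynomially at infinity.

*Proof.* Put $J=6d$. Let $\mathcal J$ be the space of $J$-jets at $0$, that is, Taylor polynomials of degree $J$, of maps $\mathbb R^d\to\mathbb R^D$.

Consider triples $(F,v,\lambda)$ in which $F\in\mathcal J$ is an immersion at $0$, $v$ is the $J$-jet of a complex function with $v(0)=1$, and $\lambda>0$. Form $T$ from $v$ and $\lambda$, and define
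$$
\operatorname{Res}(F,v,\lambda)=\text{the }(J-2)\text{-jet at }0\text{ of }\ \big(\Delta v-\lambda v,\ T^{ij}\mathrm{II}_{ij}\big).
$$
Both expressions involve at most two derivatives of $F$ and $v$. So $\operatorname{Res}$ is well defined. It is a rational function whose denominator is a power of $\det g(0)$. Let $\Sigma\subset\mathcal J$ be the closure of the set of $F$ that occur in some zero of $\operatorname{Res}$.

**Step 1: The set $\Sigma$ has codimension greater than $d$.** First, $T(0)\ne0$. Otherwise $\nabla v\otimes\nabla v$, which has rank at most one, would be a multiple of $g^{-1}$ at $0$. As $d\ge2$, this forces $\nabla v(0)=0$, and then $T(0)=-\lambda g^{-1}\ne0$.

Hence the real or the imaginary part of $T$, call it $T'$, is nonzero at $0$. Its quadratic form is nonzero on one of the covectors $dx_i$ or $dx_i+dx_j$. After one of finitely many linear changes of coordinates, we have $T'^{11}(0)\ne0$. Let $P^\perp$ be the normal projection. Since $d<D$, some diagonal entry $P^\perp_{bb}(0)$ is positive. These finitely many choices cover the zero set of $\operatorname{Res}$ by semialgebraic pieces. Fix one piece.

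The $b$-th component of the equation $T'^{ij}P^\perp\partial_i\partial_jF=0$ contains $\partial_1^2F_b$ with coefficient $T'^{11}P^\perp_{bb}$. This coefficient is nonzero at $0$ and involves at most first derivatives. We can therefore solve for $\partial_1^2F_b$. Since $g^{11}>0$, we can then solve $\Delta v=\lambda v$ for $\partial_1^2v$. The resulting right sides contain at most one $x_1$-derivative of $F_b$ and of $v$.

Differentiate these two identities up to $J-2$ times, and use induction on the number of $x_1$-derivatives. This shows that a zero of $\operatorname{Res}$ in our piece is determined by:

- the number $\lambda$;
- the jets of the other $D-1$ components of $F$;
- the Taylor coefficients of $F_b$, $\operatorname{Re}v$ and $\operatorname{Im}v$ of degree at most one in $x_1$.

The piece thus has dimension at most $1+(D-1)\binom{J+d}{d}+6\binom{J+d-1}{d-1}$. We have $\dim\mathcal J=D\binom{J+d}d$ and $\binom{7d}{d}=7\binom{7d-1}{d-1}$. Therefore
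$$
\operatorname{codim}\Sigma\ge\binom{7d-1}{d-1}-1>d .
$$

**Step 2: Almost every shape avoids $\Sigma$.** Cover $M$ by finitely many compact pieces of charts. In each, let $j_xF_\xi\in\mathcal J$ be the jet of $F_\xi$ at $x$.

Trigonometric polynomials of degree at most $J$ in each variable realise every $J$-jet at every point. Let $\xi'$ be the corresponding finitely many coordinates of $\xi$, and fix the others. The map $(x,\xi')\mapsto j_xF_\xi$ is then a $C^1$ submersion. By Step 1, the preimage of $\Sigma$ is a finite union of $C^1$ submanifolds of dimension less than $\dim\xi'$. Its projection to the $\xi'$ variables has measure zero. By Fubini's theorem, almost surely no jet of $F_\xi$ lies in $\Sigma$.

For $t\ge1$, define the compact set
$$
\mathcal K_t=\{F\in\mathcal J:\ |F|\le t,\ \det g(0)\ge1/t,\ \operatorname{dist}(F,\Sigma)\ge1/t\}.
$$
Let $\Xi_m$ be the set of $\xi$ for which all jets $j_xF_\xi$ lie in $\mathcal K_m$. By compactness of $M$, the union of these sets has probability one.

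**Step 3: A polynomial lower bound.** For large $t$, let $h(t)$ be the minimum of $|\operatorname{Res}|$ over the compact set
$$
F\in\mathcal K_t,\qquad v(0)=1,\qquad |v|\le t,\qquad 1/t\le\lambda\le t .
$$
The function $h$ is positive and semialgebraic. Applying the growth bound to $1/h$ gives $h(t)\ge ct^{-A_0}$ for large $t$. The definition of $h$ involves only $d$ and $D$, so $A_0$ is independent of $r$ and of the shape.

Now let $\xi\in\Xi_m$, and let $x_0$ maximise $|u|$. Then $|u(x_0)|\ge c$. Let $v$ be the jet of $u/u(x_0)$ at $x_0$. By (5), the triple $(j_{x_0}F_\xi,v,\lambda)$ is admissible for $t=C_m\mu^{J+d}$. Hence
$$
c_m\mu^{-A_0(J+d)}\le\|\Delta u-\lambda u\|_{C^{J-2}}+\|q_{\rm in}\|_{C^{J-2}}\le C\mu^{J+d}\big(\gamma_k+\|q_{\rm in}\|_\infty^{1/2}\big).
$$
The last step uses (5), (10) and the interpolation inequality $\|q\|_{C^{J-2}}^2\le C\|q\|_\infty\|q\|_{C^{2J-4}}$. The lemma follows. ∎

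## S3. Proof of Theorem 2

For a surface, put $q=q_{\rm in}$. For a solid, put $q=q_{\rm bd}$ and let every $\Xi_m$ be the whole parameter space. Fix $m$, and allow constants to depend on it. Lemmas S2 and S3 give
$$
\gamma_k+\|q\|_\infty\ge c\mu^{-A_1}\quad\text{on }\Xi_m .
$$
Put $A_2=2A_1+(D+1)(A_1+D+3)$. Suppose that $\xi\in\Xi_m$ and that
$$
\gamma_k\le\delta\le c'\mu^{-A_2-d-3}, \tag{11}
$$
with $c'$ sufficiently small. Then $\|q\|_\infty\ge c\mu^{-A_1}$.

**Step 1: A deformation that splits the pair.** For a solid, define $H=\bar q$ on $\partial M$. For a surface, define $H=\chi\bar q$ on $M$. Here $\chi$ is a fixed smooth function comparable to the distance from $\partial M$, or $\chi=1$ if there is no boundary.

Using a fixed linear extension operator [24], extend $H$ to a periodic field on $\mathbb R^D$ that still satisfies (10).

The integrals in (9) equal $\int_{\partial M}|q|^2$ for a solid and $\int_M\chi|q|^2$ for a surface. By (10), we have $|q|\ge c\mu^{-A_1}$ on a ball of radius $c\mu^{-A_1-d-3}$. So these integrals are at least $c\mu^{-A_2}$. The error term in (9) is $O(\gamma_k\mu^{d+3})$, and (11) gives
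$$
|Z(H)|\ge c\mu^{-A_2}.
$$

**Step 2: Reduction to one Fourier mode.** Let $H_\Omega$ be a smooth Fourier truncation of $H$ to frequencies $|\ell|\le\Omega$. Jackson's inequality and (10) give
$$
\|H-H_\Omega\|_{C^1}\le C\Omega^{3-r}\mu^{r+d},\qquad\|H_\Omega\|_\infty\le C\mu^{d+2}.
$$
Define $\Omega$ by
$$
\Omega^{r-3}=C_1\mu^{r+d+2+A_2},
$$
with $C_1$ large. Then (8) gives $|Z(H_\Omega)|\ge c\mu^{-A_2}$.

If $r\ge A_2+D+8$, then $\Omega\le C\mu^2$. So $H_\Omega$ is a combination of at most $C\mu^{2D}$ fields $X_j$, with coefficients $O(\mu^{d+2})$. Hence some $j$ with $|\ell_j|\le\Omega$ satisfies
$$
|Z(X_j)|\ge z:=c\mu^{-A_3}.
$$
Moreover, every $j$ with $|\ell_j|\le\Omega$ satisfies
$$
\alpha_j^{-1}\le C\Omega^{r-3}\Omega^{D+4}\le C\mu^{r+A_4}.
$$

**Step 3: Probability of a small gap.** Let $E_j$ be the event that $\gamma_k\le\delta$ and $|Z(X_j)|\ge z$ for some eigenbasis. This event is closed, since by (5) the first $k+1$ eigenfunctions range over a precompact subset of $C^1$.

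Fix all coordinates except $\xi_j$. Apply Lemma S1 with $t=\alpha_j\xi_j$, $\Lambda=C\mu^2$ and $L=C(1+|\ell_j|)$, noting that $L\alpha_j$ is bounded. This gives
$$
\mathbb P(E_j)\le C\delta k\mu^2L/(z^2\alpha_j).
$$
Summing over $|\ell_j|\le\Omega$, we obtain
$$
\mathbb P(\xi\in\Xi_m,\ \gamma_k\le\delta)\le C\delta\,\mu^{r+A_5}. \tag{12}
$$
After increasing $C$ and $A_5$, this holds trivially for $\delta$ outside the range (11) as well.

**Step 4: Conclusion.** Letting $\delta\to0$ in (12) shows that almost surely on $\Xi_m$ all $\gamma_k$ with $k\ge2$ are positive. Also $\gamma_1>0$, because $M$ is connected. Now take $\delta=k^{-2}\mu^{-r-A_5}$. By the Borel–Cantelli lemma, almost surely on $\Xi_m$ we have $\gamma_k>k^{-r/d-A_5/d-2}$ for all large $k$. Taking the union over $m$ concludes the proof. ∎

## S4. Proof of Theorem 1

Fix a shape, and recall that $K=n^{1/d}$. Weyl's law for $g$ and $g_0$ gives
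$$
\frac{\rho^2\lambda_N}{\nu_n}\longrightarrow\Big(\frac{\kappa_*}{\kappa}\Big)^{2/d}\qquad\text{as }N\to\infty,\ \ n/N\to\kappa. \tag{13}
$$
We write $O(K^{-\infty})$ for a quantity that is $O(K^{-p})$ for every $p$.

### S4.1. Approximation above the Nyquist rate

**Lemma S4.** *For every $C^r$ shape and every $\kappa>\kappa_*$,*
$$
\operatorname{dist}_{H^1}(\phi_k,V_n)\le CK^{1-3(r-1)/4}\qquad\text{for all }k\le n/\kappa .
$$

*Proof.* We may assume that $n$ is large. By (13), there is a fixed $\tau\in(0,1)$ such that $\Lambda:=\tau^4\nu_n/\rho^2$ satisfies $\lambda_k\le\tau\Lambda$ for all $k\le n/\kappa$. Note that $\Lambda$ is comparable to $K^2$.

**Step 1: Smoothing the metric.** Smooth $g$ at scale $K^{-3/4}$, using a kernel with vanishing moments. The resulting metric $\hat g$ satisfies
$$
\|\hat g-g\|_\infty\le\epsilon:=CK^{-3(r-1)/4},\qquad\|\hat g\|_{C^p}\le C_pK^{3p/4}\quad\text{for all }p .
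$$
Expand $\phi_k$ in the eigenfunctions of $\hat g$, and let $w$ be the part with eigenvalues above $\Lambda$. Then $K\|w\|\le C\|\nabla w\|$. Since $(\mathsf s-\lambda_k\mathsf m)(\phi_k,w)=0$,
$$
(1-\tau)\hat{\mathsf s}(w,w)\le(\hat{\mathsf s}-\lambda_k\hat{\mathsf m})(w,w)=(\hat{\mathsf s}-\lambda_k\hat{\mathsf m})(\phi_k,w)\le C\epsilon K\|\nabla w\| .
$$
Thus $\|w\|_{H^1}\le C\epsilon K$.

The rest of the expansion has $O(K^d)$ terms. It therefore suffices to show that each normalised eigenfunction $f$ of $\hat g$ with eigenvalue $\hat\lambda\le\Lambda$ lies within $O(K^{-\infty})$ of $V_n$ in $H^1$. We treat $\chi_nf$ and $(1-\chi_n)f$ separately, with $\chi_n=0$ if there is no boundary.

**Step 2: The boundary layer.** By (5), $\|f\|_{C^p}\le C_pK^{p+d/2}$ for all $p$. Expand $f$ in tensor-product Chebyshev polynomials on each box $[-1,1]^{d-1}\times[0,K^{-1/2}]$. For every $p$, the coefficient with index $(m_1,\dots,m_d)$ is at most
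$$
C_pK^{d/2}\max\big(1,\ m_1/K,\dots,m_{d-1}/K,\ m_d/K^{1/2}\big)^{-p}.
$$
For indices beyond the degrees allowed in $\mathcal B_n$, this maximum is at least $K^{1/(4d)}$. The $m$-th Chebyshev polynomial has derivative bounded by $m^2$ on $[-1,1]$. So the truncated series $P$ approximates $f$ to $O(K^{-\infty})$ in $C^1$.

In the Dirichlet case, subtract $P(x',0)$, which is itself $O(K^{-\infty})$ in $C^1$. Multiplying by $\chi_n\psi_i$ and summing shows that $\chi_nf$ lies within $O(K^{-\infty})$ of $\mathcal B_n$.

**Step 3: A Fourier estimate.** We use the standard elliptic integration by parts, in the following form. Work in a chart, and let $s\ge1$. Let a uniformly elliptic metric $h$ and a cut-off $\chi$, supported in the interior, have derivatives of each order $p$ bounded by $C_ps^{3p/4}$. Suppose that $\Delta_hv=\lambda'v$ and $\|v\|\le C$. If a frequency $\zeta$ satisfies
$$
\big||\zeta|_h^2-\lambda'\big|\ge c(|\zeta|+s)^2\quad\text{on }\operatorname{supp}\chi,
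$$
then, for every $p$,
$$
\Big|\int e^{-\mathrm i\zeta\cdot x}\chi v\,dx\Big|\le C_p(|\zeta|+s)^{-p}. \tag{14}
$$

To see this, apply the transpose of $\Delta_h-\lambda'$ to $e^{-\mathrm i\zeta\cdot x}\chi/(|\zeta|_h^2-\lambda')$. The result is $e^{-\mathrm i\zeta\cdot x}(\chi+\chi_1)$, where $\chi_1$ is supported in $\operatorname{supp}\chi$ and obeys the same bounds as $\chi$, multiplied by
$$
C\,\frac{|\zeta|s^{3/4}+s^{3/2}}{(|\zeta|+s)^2}\le C(|\zeta|+s)^{-1/4}.
$$
This result integrates to zero against $v$. So $\chi$ may be replaced by $-\chi_1$ in (14), and iteration proves the estimate.

**Step 4: The interior.** Let $j>n$ and $s=\sqrt{\nu_j}$, so that $K\le Cs$. Take a fixed finite partition of unity subordinate to charts in which $\tau^{1/4}\le|\zeta|_{g_0}/|\zeta|\le\tau^{-1/4}$. The coefficient $\int(1-\chi_n)fe_j\,dV_{g_0}$ is a finite sum of integrals
$$
\int(\chi'f)(\chi''e_j)\,dx,
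$$
where $\chi'$ and $\chi''$ are cut-offs as in Step 3.

If $|\zeta|\le\tau s$, then $|\zeta|_{g_0}\le\tau^{1/2}s$. So (14) applies to $\chi''e_j$.

If $|\zeta|\ge\tau s$, then $g\le\rho^2g_0$ gives $|\zeta|_{\hat g}\ge\tau^{1/2}|\zeta|/\rho$ for large $n$. On the other hand, $\hat\lambda^{1/2}\le\tau^2s/\rho\le\tau|\zeta|/\rho$. So (14) applies to $\chi'f$.

By Plancherel's theorem and the Cauchy–Schwarz inequality, the coefficient is $O(\nu_j^{-p})$ for every $p$. Summing the squares over $j>n$ with weights $1+\nu_j$ shows that $(1-\chi_n)f$ lies within $O(K^{-\infty})$ of $\operatorname{span}(e_1,\dots,e_n)$ in $H^1$. ∎

### S4.2. From approximation to individual eigenfunctions

The next estimate is classical in substance [8, 9]. We prove it to make the dependence on $N$ explicit.

**Lemma S5.** *Suppose that every $w\in\operatorname{span}(\phi_1,\dots,\phi_N)$ with $\|w\|=1$ lies within $\eta\le1/2$ of $V$ in the norm of $\mathsf e=\mathsf s+\mathsf m$. Then, with suitable signs,*
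$$
\sum_{k\le N}\|\tilde\phi_k-\phi_k\|^2\le\frac{32N^2(1+\lambda_N)\eta^2}{\min_{k\le N}\gamma_k}.
$$

*Proof.* Let $\mathcal I$ be the $\mathsf e$-orthogonal projection onto $V$. Take a unit $w\in\operatorname{span}(\phi_1,\dots,\phi_k)$ with $k\le N$, and put $w'=(1+\Delta)^{-1}w$. Then
$$
\mathsf m(w,w-\mathcal Iw)=\mathsf e(w'-\mathcal Iw',\,w-\mathcal Iw)\le\eta^2 .
$$
Hence $\|\mathcal Iw\|^2\ge1-2\eta^2$, while $\mathsf e(\mathcal Iw,\mathcal Iw)\le1+\lambda_k$. By the min–max principle, the Galerkin eigenvalues satisfy
$$
0\le\tilde\lambda_k-\lambda_k\le4(1+\lambda_N)\eta^2 .
$$

Let $P_k$ and $\tilde P_k$ be the orthogonal projections onto the first $k$ exact and computed eigenfunctions. The numbers $p_i=\|\tilde P_k\phi_i\|^2$ lie in $[0,1]$ and sum to $k$. Therefore
$$
\sum_{i\le k}(\tilde\lambda_i-\lambda_i)=\sum_{i>k}\lambda_ip_i-\sum_{i\le k}\lambda_i(1-p_i)\ge\gamma_k\sum_{i>k}p_i=\frac{\gamma_k}2\|P_k-\tilde P_k\|_{HS}^2 ,
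$$
where $HS$ denotes the Hilbert–Schmidt norm. With the sign chosen so that $\mathsf m(\phi_k,\tilde\phi_k)\ge0$,
$$
\|\tilde\phi_k-\phi_k\|\le\|(P_k-P_{k-1})-(\tilde P_k-\tilde P_{k-1})\|_{HS}.
$$
Combining the last three displays and summing over $k$ proves the lemma. ∎

### S4.3. Proof of part (a)

Take a shape that satisfies Theorem 2. Its spectrum is simple, and $\min_{k\le N}\gamma_k\ge cK^{-r-dA}$ because $N\le K^d$. By Lemma S4, for large $n$ we can apply Lemma S5 with
$$
\eta=C\sqrt N\,K^{1-3(r-1)/4}.
$$
This gives
$$
\sum_{k\le N}\|\tilde\phi_k-\phi_k\|^2\le CK^{3d+4-3(r-1)/2+r+dA}\le CK^{-r/2+3D+6+DA}.
$$
If $r\ge10(3D+6+DA)$, the right side is at most $CK^{-2r/5}$. This proves (3), after enlarging $C$ to cover the finitely many small $n$.

Put $\varepsilon_n=\|\tilde\Phi-\Phi\|$, which is bounded by the left side of (3). The exact block is $\Phi R_l\Phi^*$, with $\Phi$ acting on each channel. It differs from the discretised block by at most $2\Theta\varepsilon_n$ in operator norm. The hidden states satisfy $\|v_l\|\le C(1+\|a\|)$ and
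$$
\|\tilde v_l-v_l\|\le2\Theta^2\big(\|\tilde v_{l-1}-v_{l-1}\|+\varepsilon_n\|v_{l-1}\|\big).
$$
Induction over the layers gives (4). ∎

### S4.4. Proof of part (b)

Let $0<\kappa<\kappa_*$. The supremum of $|\zeta|_{g_0}/|\zeta|_g$ over nonzero covectors is $\rho$. So there are an interior point $x_0$ and a covector $\zeta$ at $x_0$ with
$$
|\zeta|_g<1,\qquad|\zeta|_{g_0}>\rho(\kappa/\kappa_*)^{1/d}.
$$
Put $\mu=\sqrt{\lambda_N}$. By (13), for large $N$ and all $n\le\kappa N$,
$$
\mu^2|\zeta|_g^2\le\lambda_N-c\mu^2,\qquad\mu^2|\zeta|_{g_0}^2\ge\nu_n+c\mu^2. \tag{15}
$$

Fix a small $\varepsilon>0$. Inside the coordinate ball of radius $\varepsilon$ about $x_0$, place $c_\varepsilon\mu^d$ disjoint translates of a fixed smooth bump rescaled to radius $1/(\varepsilon\mu)$. Multiply them by $e^{\mathrm i\mu\zeta\cdot x}$, and let $U$ be their complex span. Then $\dim U\ge c'_\varepsilon N$. For $h\in\{g,g_0\}$, $w\in U$ and large $N$,
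$$
\big\|\big(\Delta_h-\mu^2|\zeta|^2_{h(x_0)}\big)w\big\|\le C\varepsilon\mu^2\|w\|,
$$
with $C$ independent of $\varepsilon$.

By (15) and the spectral theorem, every unit $w\in U$ lies within $C\varepsilon$ of $\operatorname{span}(\phi_1,\dots,\phi_N)$. For the same reason, its $g_0$-orthogonal projection onto $E=\operatorname{span}(e_1,\dots,e_n)$ has norm at most $C\varepsilon$. The ratio $dV_g/dV_{g_0}$ is constant up to $O(\varepsilon)$ on the support of $w$. So the $\mathsf m$-orthogonal projection of $w$ onto $E$ also has norm at most $C\varepsilon$.

The orthogonal complement of $E$ in $V_n$ has dimension at most $\dim\mathcal B_n=o(N)$. Some unit $w\in U$ is therefore orthogonal to it, and the projection of this $w$ onto $V_n$ has norm at most $C\varepsilon$. Writing $P_{V_n}$ for that projection, we obtain
$$
\|(I-P_{V_n})P_N\|\ge1-C\varepsilon
$$
for all large $N$ and all $n\le\kappa N$. This real operator has the same norm on real and on complex functions. Since $\varepsilon$ was arbitrary, part (b) follows. ∎
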